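# Inferring a Prediction Strategy from One Observer with Finite-State Stimuli of Infinite Markov Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** People differ in how they predict, so theories of prediction should be testable one individual at a time. What do the guesses of one observer reveal? The consistency theorem of Uppal, Ferdinand and Marzen recovers a prediction strategy, up to a rescaling of parameters, from infinitely many identical observers. We study their three classes of observer, with parameters in known compact ranges, and maximize the likelihood over a fine grid. For every binary stimulus of infinite Markov order generated by a finite irreducible hidden Markov model, one observer suffices to recover the class, the weights of a generalized linear model, and the complexity penalty of an n-gram average. If the stimulus also has a forbidden word, the n-gram argmax parameters are recovered up to one multiplicative constant. Under a further balance condition, satisfied by the Even Process, that constant is recovered too. All errors decay as a power of the number of trials. Conversely, finitely many observers cannot determine the argmax penalty under a nonperiodic finite-order stimulus, nor the smoothing ratio of the average when both symbols have positive frequency.

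**Keywords:** sequence learning; Bayesian observers; identifiability; hidden Markov models; Markov order

## 1. Introduction

Prediction is central to current accounts of cognition [1], and Bayesian models have been used to describe abilities ranging from concept learning [2] to the tracking of transition probabilities [3]. Such models are flexible, and critics have asked whether behavior constrains their priors at all [4]. Sequence learning turns this criticism into a mathematical question: the experimenter sees every input and every guess, and must work out the learner.

Uppal, Ferdinand and Marzen [5] posed this question for two Bayesian n-gram strategies, built on Strelioff et al. [6], and for generalized linear models. Their main theorem states that, under an infinite-order stimulus, maximum likelihood recovers the strategy up to a multiplicative constant from *infinitely many identical observers*. Their simulations with one observer recovered only the model class, and they concluded that parameter inference requires many copies of the observer.

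Two other lines of work are close to ours. Aubert et al. [7] analyzed estimation from a single Exp3 learner. They obtained a logarithmic lower bound for constant learning rates, and a polynomial rate in a two-armed case where the learning rate shrinks with the length of the experiment. Later work gives oracle inequalities for model selection from one learner [8,9]. Separately, Markov order estimators have been studied for their consistency on finite-order sources [10], and for their logarithmic divergence on infinite-order sources under non-nullness and continuity assumptions [11]. These results describe the selected order. They do not recover the selection rule from its predictions.

Here we reduce the number of observers from infinity to one, and obtain rates. We assume a finite-state stimulus of infinite order and compact parameter ranges, and we use a grid search. For the argmax parameters we also assume a forbidden word, and for balanced stimuli we remove the multiplicative ambiguity. The idea is that an infinite-order stimulus forces the argmax observer to change its Markov order again and again, and the timing of these changes reveals its prior. We also prove that one part of the conclusion of [5], the smoothing ratio of the n-gram average, cannot be recovered from finitely many observers under these stimuli.

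## 2. Background

### 2.1. An Experiment with One Participant

An observer sees binary symbols $s_1,s_2,\dots$. After $s_t$, it draws a guess $\hat s_{t+1}$ from a distribution $p_t$ determined by $s_1,\dots,s_t$. Given the stimulus, the guesses are independent. The experimenter records $T$ symbols and $T$ guesses.

Let $w_t^R=s_{t-R+1}\cdots s_t$ be the context of length $R$. Let $n_t(u)$ count the occurrences of the word $u$ in $s_1\cdots s_t$, with the empty word occurring $t+1$ times. Put $n_t(w\cdot)=n_t(w0)+n_t(w1)$. The order-$R$ prediction with pseudocount $a>0$ is

$$q_t^{R,a}(s)=\frac{n_t(ws)+a}{n_t(w\cdot)+2a},\qquad w=w_t^R. \tag{1}$$

It equals $1/2$ when $R\ge t$.

### 2.2. Three Kinds of Observers

We follow the formulas of [5]. The Bayesian observers have a concentration parameter $\alpha$, a weight $\beta\in(0,1]$ on observations, and a complexity penalty $\gamma>0$.

The *n-gram argmax* observer $\theta=(\alpha,\beta,\gamma)$ has $\alpha>1$. Put $a=(\alpha-1)/\beta$ and $\kappa=\gamma/\beta$. Its unnormalized log posterior for order $R$ (Equation (A8) of [5]), divided by $\beta$, is the score

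$$S_t^\theta(R)=-\kappa2^R+\sum_{|w|=R}F\big(n_t(w0),n_t(w1)\big),\qquad F(n_0,n_1)=\frac1\beta\log\frac{\mathrm B(\alpha+\beta n_0,\alpha+\beta n_1)}{\mathrm B(\alpha,\alpha)}, \tag{2}$$

where $\mathrm B$ is the beta function. The observer selects the smallest maximizing order $R_t^\theta$ and predicts with $p_t^\theta=q_t^{R_t^\theta,a}$.

The *n-gram average* observer predicts with $\sum_{R\ge0}\omega_Rq_t^{R,b}$. Here $b=\alpha/\beta>0$, and the weights $\omega_R\propto e^{-\gamma2^R}$ sum to one. These are the prior weights, as in Lemma 1 of [5].

The *generalized linear model* (GLM) guesses 1 with probability $\sigma(v_0+\sum_{j=1}^Kv_js_{t+1-j})$. Here $\sigma$ is the logistic function, $K$ is a known upper bound on the memory, and unseen symbols are set to zero.

In each class, the parameters lie in a known compact box within the stated domain.

We will use $(a,\beta,\kappa)$ as coordinates for the argmax observer. Write $n=n_0+n_1$, $x_s=n_s+a$ and $x=x_0+x_1$. By Stirling's formula, $\log\Gamma(1+z)=(z+\frac12)\log z-z+\eta(z)$, where $\eta$ and $z\eta'$ are bounded for $z$ bounded away from zero. The same holds for $\log\Gamma(2+z)$ with $\frac32$ in place of $\frac12$. Hence

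$$F=\sum_sx_s\log\frac{x_s}{x}-\frac\lambda\beta+\varrho,\qquad \lambda=\frac12\log\frac{x^3}{x_0x_1}, \tag{3}$$

where $\varrho$, $\partial_a\varrho$, $\partial_\beta\varrho$ and $x_s\partial_{n_s}\varrho$ are bounded. In particular,

$$\partial_{n_s}F=\log\frac{n_s+1}{n+1}+O\Big(\frac1{n_s+1}\Big),\qquad \partial_aF=O(\log(n+2)),\qquad \partial_\beta F=\frac\lambda{\beta^2}+O(1). \tag{4}$$

Since $-C(n+1)\le F\le0$, comparison with order zero gives $2^{R_t^\theta}\le Ct$.

### 2.3. Hidden States, Forbidden Words, and Balance

A stimulus is *finite-state* if its word probabilities are $P(u)=\pi M_{u_1}\cdots M_{u_j}\mathbf1$. Here $M_0,M_1$ are finite nonnegative matrices, and their sum is stochastic and irreducible with stationary vector $\pi$. Such a process is stationary and ergodic, and we extend it to negative times.

Let $P_t^R=P(\cdot\mid w_t^R)$, $h_R=H[s_{t+1}\mid w_t^R]$ and $h=\lim_R h_R$. The stimulus has *infinite order* if $h_R>h$ for every $R$. A word is *forbidden* if it has probability zero, and *allowed* otherwise. Let $A_R$ be the number of allowed words of length $R$.

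We call the stimulus *balanced* if, for some $c,C>0$,

$$P(u)\ge c\,2^{-|u|}\ \text{ for every allowed }u,\qquad h_R-h\le Ce^{-cR}\ \text{ for every }R.$$

The first condition holds if all positive entries of $M_0,M_1$ are at least $1/2$. The second holds if some allowed word determines the hidden state that follows it. In that case, $h_R-h$ is at most the probability that this word is absent from $R$ consecutive symbols, which decays exponentially. Travers [12] proves the second condition for a wider class of models.

The Even Process [13] is an example. In its first state, a fair coin decides between emitting 0 and staying, or emitting 1 and moving to the second state. The second state emits 1 and returns. The word 010 is forbidden, and the symbol 0 determines the state, so the process is balanced. It has infinite order because the symbol after $01^j$ is forced exactly when $j$ is odd.

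## 3. Results

We first reduce the analysis of maximum likelihood to a distance between observers. We then bound that distance from below and prove consistency for one observer. Finally, we identify parameters that finitely many observers cannot reveal.

Throughout, $c,C>0$ are constants and $L$ is a power of $\log T$. They depend only on the stimulus, the parameter boxes and any fixed $\varepsilon$, and may change from line to line. "Eventually" means almost surely for all sufficiently large $T$.

### 3.1. A Grid Search for the Most Likely Observer

The likelihood of an observer $O$ is $\mathcal L(O)=\prod_{t\le T}p_t^O(\hat s_{t+1})$. Put a grid of mesh $T^{-2}$ on each of the three boxes, and let $\hat O_T$ maximize $\mathcal L$ over their union. The true observer need not lie on the grid.

Let $d^2(p,q)=1-\sum_s\sqrt{p(s)q(s)}$ be the squared Hellinger distance, and put

$$\mathcal H_T(O,O')=\sum_{t\le T}d^2(p_t^O,p_t^{O'}).$$

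We use the standard bounds $\frac14|p(1)-q(1)|^2\le d^2\le|p(1)-q(1)|$. If $p\le e^Bq$ with $B\ge1$, then also

$$2d^2\le\sum_sp\log\frac pq\le CBd^2,\qquad \sum_sp\log^2\frac pq\le CB^2d^2. \tag{5}$$

The next lemma is the usual Hellinger argument for a finite family of densities; compare [14].

**Lemma 1.** *Let $O^\circ$ be a grid point nearest to the true observer $O$ within its class. Eventually, $\mathcal H_T(O,\hat O_T)\le L(1+\mathcal H_T(O,O^\circ))$.*

**Proof.** Condition on the stimulus. Each grid point $O'$ satisfies $\mathbb E\sqrt{\mathcal L(O')/\mathcal L(O)}\le e^{-\mathcal H_T(O,O')}$, and there are at most $T^C$ grid points. By Markov's inequality, with probability at least $1-T^{-2}$ they all satisfy

$$\log\frac{\mathcal L(O')}{\mathcal L(O)}\le-2\mathcal H_T(O,O')+C\log T.$$

All prediction probabilities are at least $c/T$. Bernstein's inequality and (5) therefore give $\log(\mathcal L(O^\circ)/\mathcal L(O))\ge-L(1+\mathcal H_T(O,O^\circ))$ with probability at least $1-T^{-2}$. Now use $\mathcal L(\hat O_T)\ge\mathcal L(O^\circ)$ and the Borel–Cantelli lemma. □

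### 3.2. With Suitable Infinite-Order Stimuli, One Observer Is Enough

In this subsection the stimulus is finite-state and has infinite order. The next two lemmas are proved in Appendix A.

**Lemma 2.** *The stimulus has the following properties.*

1. *Allowed words of length $R$ satisfy $ce^{-CR}\le P(u)\le Ce^{-cR}$.*
2. *$\sum_{|u|=R}\sqrt{P(u)}\le C2^{(1/2-c)R}$.*
3. *$A_R-A_{R-1}\ge e^{cR}$ for large $R$. If some word is forbidden, then $A_R\le C2^{(1-c)R}$.*
4. *There is an integer $k$ such that $h_R-h_{R+k}\ge ce^{-CR}$ for all $R$.*

Choose an integer $\bar R=\log_2T+O(1)$, at least $\log_2T$, that bounds every order selected by time $T$. For $R\le\bar R$, put

$$N_R=\sum_{|u|=R+1}\min\{1,TP(u)\}.$$

This is nondecreasing in $R$. Since $\min\{1,y\}\le\sqrt y$, Lemma 2 gives $1\le N_R\le\min\{A_{R+1},CT^{1-c}\}$.

For a pair of orders $r<R\le\bar R$, write

$$Y_t^\theta=Y_t^\theta(R,r)=S_t^\theta(R)-S_t^\theta(r),\qquad \Delta=h_r-h_R.$$

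By (4), $Y_t^\theta$ changes by $O(\log T)$ in one trial, and

$$Y_t^\theta-Y_t^{\theta'}=(\kappa'-\kappa)(2^R-2^r)+O\big((|a-a'|+|\beta-\beta'|)A_R\log T\big). \tag{6}$$

The same number $\Delta$ governs how fast one order gains on another and how fast the experimenter can tell their predictions apart.

**Lemma 3.** *There is a fixed power $\Lambda$ of $\log T$ such that the following bounds eventually hold, with $E=\Lambda(1+\ell N_R/t)$:*

$$|n_t(u)-tP(u)|\le\Lambda\big(\sqrt{tP(u)}+1\big), \tag{7}$$

$$|Y_{t+\ell}^\theta-Y_t^\theta-\ell\Delta|\le\tfrac12\ell\Delta+E, \tag{8}$$

$$|Y_t^\theta+\kappa(2^R-2^r)-t\Delta|\le\tfrac12t\Delta+\Lambda N_R, \tag{9}$$

$$\sum_{i=t}^{t+\ell}d^2(q_i^{R,a},P_i^R)\le E, \tag{10}$$

$$\frac{\ell\Delta}\Lambda-E\le\sum_{i=t}^{t+\ell}d^2(q_i^{R,a},q_i^{r,a'})\le C\ell\Delta+E. \tag{11}$$

*They hold simultaneously for all $\theta$, all $1\le t\le t+\ell\le\min\{2t,T\}$, all orders up to $\bar R$, all words with $|u|\le\bar R+1$, and all pseudocounts in a fixed compact subset of $(0,\infty)$.*

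Call $t$ *late* if $\Lambda^{C_1}\le t\le T$, where $C_1$ is a sufficiently large constant. Lemmas 4–6 are deterministic consequences of Lemma 3, so they hold eventually and uniformly over observers.

**Lemma 4.** *At late times, $R_t^\theta\ge c\log t$. Suppose also that a word is forbidden, and that some argmax observer selects $R$ at a late time $t$. Then every $r<R$ has $\Delta\ge c2^R/t$. Moreover, for every $\theta$ and every interval $[i,i+\ell]\subset[t,\min\{2t,T\}]$,*

$$\tfrac14\ell\Delta-\Lambda\le Y_{i+\ell}^\theta-Y_i^\theta\le2\ell\Delta+\Lambda, \tag{12}$$

$$\frac{\ell\Delta}{2\Lambda}-\Lambda\le\sum_{j=i}^{i+\ell}d^2(q_j^{R,a},q_j^{r,a'})\le C\ell\Delta+\Lambda. \tag{13}$$

**Proof.** Let $r=R_t^\theta$, and take $k$ from Lemma 2. If $r+k>\bar R$, the first claim is immediate. Otherwise $Y_t^\theta(r+k,r)\le0$, so (9) and Lemma 2 give $t\le C\Lambda e^{Cr}$. This proves the first claim.

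With a forbidden word, the selected order satisfies $\Lambda^2N_R2^{-R}\le C\Lambda^2t^{-c}$, which tends to zero if $C_1$ is large. The selecting observer has $Y_t(R,r)\ge0$, so (9) gives $t\Delta\ge c2^R$. Thus $\Lambda N_R/i\le\Delta/(4\Lambda)$ for $i\ge t$. Substitute this into (8) and (11). □

The argmax likelihood is discontinuous, so we must check that rounding to the grid costs little.

**Lemma 5.** *For a GLM or an n-gram average, $\mathcal H_T(O,O^\circ)\le C$. For an n-gram argmax, $\mathcal H_T(O,O^\circ)\le T^{1-c}$, and this improves to $L$ if a word is forbidden.*

**Proof.** In the first two classes, rounding changes each prediction by $O(T^{-2})$. The same is true for an argmax observer $\theta$ whenever it selects the same order as its rounding $\theta^\circ$.

By (6), $|Y_t^\theta-Y_t^{\theta^\circ}|\le1$. If one of these observers selects $R$ and the other selects $r<R$, then zero lies between $Y_t^\theta$ and $Y_t^{\theta^\circ}$, so $|Y_t^\theta|\le1$.

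Fix the pair $(R,r)$ and a dyadic block of times. Let $t$ and $t+\ell$ be the first and last late times in the block with this disagreement. By (8), $\ell\Delta\le2E+4$. By (11), these disagreements contribute at most $CE\le LT^{1-c}$. With a forbidden word, (12) and (13) give the bound $C\Lambda$ instead. There are at most $L$ pairs, blocks, and times that are not late. □

The key step is that a discrepancy between two observers' scores becomes visible in their guesses when the order changes.

**Lemma 6.** *Suppose that a word is forbidden. There is a constant $C_2$ such that, for each fixed $0<\varepsilon\le1/C_2$, the following holds. For any two argmax observers $\theta,\theta'$, there are a time $\tau\in[T^\varepsilon,T^{C_2\varepsilon}/2]$ and an order $R$, selected by one of them at $\tau$, with this property. If $0\le D\le2^R$, and the numbers*

$$\delta(r)=Y_\tau^\theta(R,r)-Y_\tau^{\theta'}(R,r),\qquad r<R,$$

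*are all at least $D$ or all at most $-D$, then $D\le L(1+\mathcal H_T(\theta,\theta'))$.*

**Proof.** *Choosing the time.* Call a time a *record* if one of the two observers selects an order larger than either has selected before. Selected orders at late times $t$ lie between $c\log t$ and $\log_2(Ct)$. So, for large $C_2$, there is a record $\tau_1\in[T^\varepsilon,T^{C_2\varepsilon}/4]$.

There are at most $\bar R+1$ records. Hence some record $\tau\in[\tau_1,2\tau_1)$ is followed by at least $c\tau/\log T$ trials without a record. Let $R$ be its order. By symmetry, assume that $\theta$ selects it. We may also assume that $D$ exceeds any prescribed power of $\log T$.

*The second observer lags behind.* Put $Z_t^\theta=\min_{r<R}Y_t^\theta(R,r)$. At time $\tau-1$, both observers select orders below $R$, so both have $Z\le0$. One trial later,

$$0\le Z_\tau^\theta\le C\log T,\qquad Z_\tau^{\theta'}\le C\log T.$$

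The hypothesis gives $|Z_\tau^\theta-Z_\tau^{\theta'}|\ge D$. Therefore $Y_\tau^{\theta'}(R,r_0)\le-D/2$ for some $r_0<R$. By (9), $h_{r_0}-h_R\le C2^R/\tau$.

Let $W=[\tau,\tau+\ell]$, where $\ell=\lfloor cD\tau2^{-R}/\log T\rfloor$. For small $c$, this window contains no further record. By (12), $Y_t^{\theta'}(R,r_0)<0$ throughout $W$. Thus $\theta'$ selects only orders below $R$ in $W$.

*Returns to lower orders cost little.* Suppose that an observer selects $\rho$ at a late time $j$, and selects no larger order on $[j,j']\subset[j,\min\{2j,T\}]$. Then

$$\sum_{t=j}^{j'}d^2(p_t,q_t^{\rho,a})\le L. \tag{14}$$

To see this, fix $r<\rho$, and let $i$ be the last time in the interval at which $r$ is selected, if there is one. Since $Y_i(\rho,r)\le0\le Y_j(\rho,r)$, (12) gives $(i-j)(h_r-h_\rho)\le4\Lambda$. By (13), the times at which $r$ is selected contribute at most $C\Lambda$. Summing over $r$ proves (14).

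*The lag is visible.* The running maximum of $R_t^{\theta'}$, started at $\tau$, takes at most $\bar R$ values in $W$. It is therefore equal to some $r<R$ on an interval $J\subset W$ that has at least $(\ell+1)/\bar R$ trials and begins with a selection of $r$. Apply (14) to $\theta$ on $W$ and to $\theta'$ on $J$. The triangle inequality gives

$$\sum_{t\in J}d^2(q_t^{R,a},q_t^{r,a'})\le3\mathcal H_T(\theta,\theta')+L.$$

Lemma 4 gives $h_r-h_R\ge c2^R/\tau$, so by (13) the left side is at least $D/L-L$. □

The assumptions play different roles in this lemma. Infinite order keeps the records coming. A finite state space makes $2^R$ at least a power of time. A forbidden word makes the number of contexts that occur much smaller than the $2^R$ contexts charged for by the prior, so the penalty dominates the sampling error. We can now prove the main result.

**Theorem 1.** *A binary finite-state stimulus of infinite Markov order is shown to one observer, whose parameters lie anywhere in one of the three compact boxes. There are constants $c,C>0$, depending only on the stimulus and the boxes, such that the grid maximum likelihood estimate eventually satisfies the following.*

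*(a) It belongs to the correct one of the three classes. For a GLM, $|\hat v-v|\le T^{-1/2}(\log T)^C$. For an n-gram average, $|\hat\gamma-\gamma|\le T^{-1/2}(\log T)^C$.*

*(b) If the observer is an n-gram argmax and the stimulus has a forbidden word, then*

$$\Big|\frac{\hat\alpha-1}{\hat\beta}-\frac{\alpha-1}\beta\Big|+\Big|\frac{\hat\gamma}{\hat\beta}-\frac\gamma\beta\Big|\le T^{-c}.$$

*Thus $(\alpha-1,\beta,\gamma)$ is recovered up to a common factor.*

*(c) If the stimulus in (b) is also balanced, then $|\hat\alpha-\alpha|+|\hat\beta-\beta|+|\hat\gamma-\gamma|\le T^{-c}$.*

**Proof.** By Lemmas 1 and 5, $\mathcal H_T(O,\hat O_T)=o(T)$ in every case. In each case where a parameter bound is claimed, $\mathcal H_T(O,\hat O_T)\le L$.

*Part (a).* Regard $g_R=P_t^R(1)$ as a function of the infinite past. These functions form a martingale in $R$, with limit $g$. The differences $e_R=g_R-g_{R-1}$ are orthogonal in mean square, and infinitely many are nonzero because the order is infinite.

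Uniformly over argmax observers, $\sum_{t\le T}(p_t(1)-g)^2=o(T)$. Indeed, summing (10) over orders and dyadic blocks gives $\sum_t(p_t(1)-g_{R_t})^2\le LT^{1-c}$. By Lemma 4, $R_t$ exceeds any fixed $j$ at all but $o(T)$ times. Finally, the time average of $\sup_{R\ge j}|g_R-g|^2$ converges to its expectation, which tends to zero as $j\to\infty$.

For the average observer, put

$$\bar g_\gamma=\sum_R\omega_Rg_R=g_0+\sum_{R\ge1}\Omega_R(\gamma)e_R,\qquad \Omega_R=\sum_{j\ge R}\omega_j.$$

Jensen's inequality and (10) give

$$\sum_{t\le T}(p_t(1)-\bar g_\gamma)^2\le L\sum_{R\le\bar R}\omega_R2^R+T\sum_{R>\bar R}\omega_R\le L. \tag{15}$$

We have $0<\Omega_R<1$ for $R\ge1$, while a GLM prediction is orthogonal to $e_R$ for all $R>K$. Hence $\{g\}$, $\{\bar g_\gamma\}$ and the GLM predictions are pairwise disjoint as families of random variables. Each is compact in the supremum norm, so their mean square distances are positive and the ergodic theorem applies uniformly. Observers from different classes therefore have $\mathcal H_T\ge cT$, and the estimated class is correct.

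For $R\ge1$, the derivative $\Omega_R'(\gamma)$ is minus the covariance of $1_{\{j\ge R\}}$ and $2^j$ under $\omega$, so it is negative. The quotients $(\bar g_\gamma-\bar g_{\gamma'})/(\gamma-\gamma')$, extended to $\gamma=\gamma'$ by the derivative, thus form a compact family with nonzero mean squares. The uniform ergodic theorem and (15) give $\mathcal H_T\ge cT(\gamma-\gamma')^2-L$, which proves the bound on $\hat\gamma$.

The variables $1,s_t,\dots,s_{t-K+1}$ are linearly independent. Otherwise, a symbol would be a function of finitely many preceding symbols, and the order would be finite. Their empirical Gram matrix therefore has a positive definite limit, so $\mathcal H_T\ge cT|v-v'|^2$. This proves the bound on $\hat v$.

*Part (b).* Let $\theta'$ be the estimate, and apply Lemma 6 with $\varepsilon=1/C_2$. By (6), either $|\kappa-\kappa'|2^R\le CA_R\log T$, or the hypothesis of that lemma holds with $D=c|\kappa-\kappa'|2^R$. Since $R\ge c\log T$, in both cases

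$$|\kappa-\kappa'|\le LA_R2^{-R}\le T^{-c}.$$

Next consider times in $[T/2,T]$. If the observers select different orders $r<R$, then (6) gives $|Y_t^\theta|\le|Y_t^\theta-Y_t^{\theta'}|\le2^RT^{-c}$. By (12) and $\Delta\ge c2^R/T$, the first and last such times for this pair are at most $T^{1-c}$ apart. So the observers select the same order at all but $o(T)$ times in $[T/2,T]$.

Let $zs$ be a shortest forbidden word, where $s$ is a symbol. Then $z$ is allowed, so at $cT$ or more of these times the observers use the same context $w$, and it ends in $z$. They give $s$ the probabilities

$$\frac a{n+2a}\quad\text{and}\quad\frac{a'}{n+2a'},\qquad n=n_t(w\cdot).$$

The case $n=0$ occurs at most $\sum_{R\le\bar R}A_R=o(T)$ times. Also, $n\le T^{1-c}$ by (7) and Lemma 2, because $|w|\ge c\log T$. For $n\ge1$, the derivative of $\sqrt{a/(n+2a)}$ with respect to $a$ is at least $c/\sqrt n$. Consequently,

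$$L\ge\mathcal H_T(\theta,\theta')\ge cT\cdot\frac{(a-a')^2}{T^{1-c}},$$

which completes (b).

*Part (c).* We use an earlier change of order, at which the errors in $a$ and $\kappa$ are negligible. Apply Lemma 6 with a small fixed $\varepsilon$. Since $2^R\le CT^{C_2\varepsilon}$, part (b) and (6) show that replacing $(a',\kappa')$ by $(a,\kappa)$ changes every $Y_\tau(R,r)$ by at most 1.

By Lemma 4 and balance, $c2^R/\tau\le h_{\lfloor R/2\rfloor}-h\le T^{-c}$. Balance and (7) then give $n_\tau(w\cdot)\ge T^c$ for every allowed word $w$ of length $R$. We claim that, at fixed $a$ and $\kappa$,

$$\partial_\beta Y_\tau(R,r)\ge A_R-A_{R-1}\qquad\text{for all }r<R. \tag{16}$$

Group the allowed words $w$ of length $R$ by their suffix $u$ of length $r$. Replace the two counts of each $u$ by the sums of the counts in its group. This discards only $R-r$ initial transitions, so by (4) it changes $\partial_\beta Y_\tau$ by $O(R)$. A group with one member now contributes exactly zero.

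In a group with $j\ge2$ members, let $w^*$ have the largest total count. In the notation of (3), $x(w^*)\ge x(u)/j$ and $x_s(w^*)\le x_s(u)$. Hence $\lambda(w^*)\ge\lambda(u)-\frac32\log j$. Every other member has $\lambda(w)\ge\frac12\log x(w)\ge c\log T$. By (4), the group contributes at least $(j-1)(c\log T-C)$. Summing over groups gives

$$\partial_\beta Y_\tau(R,r)\ge(A_R-A_r)(c\log T-C)-CR.$$

Lemma 2 gives $A_R-A_r\ge A_R-A_{R-1}\ge T^c$, and (16) follows.

Put $D=(A_R-A_{R-1})|\beta-\beta'|-1$, which is at most $2^R$. If $D>0$, integrating (16) verifies the hypothesis of Lemma 6. Thus $D\le L$ in any case, and $|\beta-\beta'|\le T^{-c}$. The bounds for $\alpha=1+a\beta$ and $\gamma=\kappa\beta$ follow. □

In [5], rescaling $\alpha-1$ and $\beta$ together and shifting $\gamma$ is said to leave the argmax likelihood unchanged. That invariance was derived from a large-time approximation to the posterior. Part (c) shows that it fails for the exact posterior (2).

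### 3.3. With Finitely Many Observers, Some Parameters Stay Hidden

Under a finite-order stimulus, the changes of order stop. The next lemma, proved in Appendix A, adapts the familiar consistency of Markov order estimation [10] to the score (2).

**Lemma 7.** *If a finite-state stimulus has finite Markov order $k$ and is not a periodic sequence, then almost surely $R_t^\theta=k$ for all large $t$.*

**Theorem 2.** *Fix any finite number of identical observers. In each case below, the strategies $O$ and $O'$ give mutually absolutely continuous laws to the entire infinite experiment. Hence no estimator of a parameter on which they differ is consistent at both.*

*(a) Both are n-gram averages with the same $\gamma$, and both symbols almost surely have positive lower frequency in the stimulus.*

*(b) Both are n-gram argmax observers with the same $(\alpha-1)/\beta$, and the stimulus is as in Lemma 7.*

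*(c) Both are n-gram argmax observers, and the stimulus is as in Lemma 7 and has no forbidden word.*

**Proof.** Kakutani's theorem [15] states that two product measures with mutually absolutely continuous factors are mutually absolutely continuous if the squared Hellinger distances of the factors have a finite sum. After conditioning on the stimulus, it therefore suffices to show that $\mathcal H_\infty(O,O')<\infty$ almost surely.

In (a), the order-zero term keeps both prediction probabilities bounded away from zero. Also, $|q_t^{R,b}-q_t^{R,b'}|\le C/(1+n_t(w_t^R\cdot))$, and this difference vanishes for $t<R$. Successive visits to a context have counts $0,1,2,\dots$. By Jensen's inequality, $\mathcal H_\infty$ is at most a finite random constant times

$$\sum_R\omega_R2^R\sum_{n\ge0}(1+n)^{-2}<\infty.$$

In (b), Lemma 7 shows that the predictions coincide from some time on. In (c), they differ by $O(1/t)$ and stay bounded away from zero, so their squared Hellinger distance is $O(t^{-2})$. □

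## 4. Discussion

Within the model of [5], a suitable stimulus can replace infinitely many identical observers. The two-state Even Process already reveals, from one observer, the strategy class, the GLM weights, the penalty of the average, and all three argmax parameters. The only other quantity that affects behavior is the average's ratio $\alpha/\beta$, and Theorem 2 puts it beyond the reach of finitely many observers.

Among nonperiodic finite-state stimuli with a forbidden word, the two theorems give an exact dividing line. If the order is infinite, one observer determines the argmax ratio $\gamma/\beta$. If the order is finite, no finite number of observers does. The simulations in [5] used finite-order stimuli, so their negative finding agrees with this dichotomy.

Our results are asymptotic. We have not optimized the exponents, and we make no claim about experiments of a few hundred trials. The theorem of [5] is stated for arbitrary infinite-order stimuli, whereas ours requires finitely many hidden states. We also leave open which argmax parameters one observer reveals under an infinite-order stimulus with no forbidden word, and whether balance can be dropped from Theorem 1(c).

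## Appendix A. Derivation of the Supporting Estimates

### A.1. Proof of Lemma 2

An allowed word is emitted along at least one hidden path, which gives the lower bound in item 1.

Given any finite past, the law of the future has the form $P_\nu(u)=\nu M_{u_1}\cdots M_{u_j}\mathbf1$ for a probability vector $\nu$. In particular, $P_\nu\le P/\min_y\pi_y$. An ergodic law with an atom is periodic and so has finite order. Hence $\max_{|u|=j}P(u)\to0$. Also, $P$ and the fair coin are distinct ergodic laws, so they are mutually singular and $2^{-j/2}\sum_{|u|=j}\sqrt{P(u)}\to0$. For some $j$, both quantities are therefore at most $1/2$ for every $P_\nu$. Iterating over blocks of length $j$ proves the upper bounds in items 1 and 2.

For item 3, note that $A_R-A_{R-1}$ counts the words of length $R-1$ with two allowed continuations. Fix a hidden state $y$. Its future is not deterministic, by item 1, so it can emit both $z0$ and $z1$ for some word $z$. The words of length $j$ that can end in $y$ have total probability at least $\pi_y$, so there are at least $ce^{cj}$ of them. Appending $z$ proves the lower bound. If a word of length $j$ is forbidden, then $A_R\le2^j(2^j-1)^{R/j}$, which proves the upper bound.

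For item 4, put

$$Q_R=\sum_{|w|=R}\ \sum_{s,s'\in\{0,1\}}\big(P(sws')P(w)-P(sw)P(ws')\big)^2.$$

Pinsker's inequality gives $Q_R\le h_R-h_{R+1}$, and $Q_R=0$ exactly when $h_R=h_{R+1}$. So $Q_R>0$ for infinitely many $R$.

Expanding the square shows that $Q_R$ is a fixed linear functional of $(M_0^{\otimes4}+M_1^{\otimes4})^R$. By the Cayley–Hamilton theorem, from some index on it satisfies a linear recurrence of some order $k$ with nonzero last coefficient. The vectors $(Q_R,\dots,Q_{R+k-1})$ are then iterates of a nonzero vector under an invertible matrix, so their norms are at least $ce^{-CR}$. This proves item 4 for large $R$. Increasing $k$ covers the remaining values. □

### A.2. Proof of Lemma 3

*Concentration.* Let $f$ be a function of words of length $j\le\bar R+1$, with $|f|\le B$ on allowed words. For an interval $I$ of $\ell\le T$ times, with probability at least $1-T^{-8}$,

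$$\Big|\sum_{i\in I}f(w_i^j)-\ell\,\mathbb Ef\Big|\le L\big(\sqrt{\ell\,\mathbb Ef^2}+B\big). \tag{A1}$$

This follows from the standard blocking method [16]. Condition on the cyclic class of the hidden chain at time zero. Split $I$ into residue classes modulo a multiple of the period that has size about $\log^2T$. By geometric mixing, the words in one residue class can be coupled to independent copies, with failure probability at most $Te^{-c\log^2T}$. These copies have second moments at most $C\mathbb Ef^2$. Apply Bernstein's inequality in each residue class and add. The conditional means add to $\ell\,\mathbb Ef+O(B)$.

The bound also holds if $f$ is chosen using $s_1,\dots,s_t$ and $I=(t,t+\ell]$. In that case, $\mathbb E$ averages over a stationary word with $f$ held fixed. To see this, discard the first $j$ terms and use $P_\nu\le CP$.

We apply (A1) to $O(T^3)$ pairs of functions and intervals, none of which depends on an observer's parameters. By Borel–Cantelli, all these applications eventually hold together. Indicators of words give (7). The remaining claims are trivial for $t\le\bar R+1$, so assume that $t$ is larger.

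*Counts in a window.* Fix $j\le R+1$. For allowed words $u$ of length $j$, put

$$m_u=n_t(u)+1,\qquad \mu_u=tP(u),\qquad k_u=n_{t+\ell}(u)-n_t(u).$$

Write $\xi=\ell/t\le1$, $N=N_R$ and $E=L(1+\xi N)$, where $L$ may increase during the proof. Applied to indicators, (A1) gives

$$\mu_u\le Lm_u,\qquad(m_u-\mu_u)^2\le Lm_u,\qquad(k_u-\xi\mu_u)^2\le L(k_u+\xi\mu_u). \tag{A2}$$

The last inequality is automatic when $k_u+\xi\mu_u<1$. It follows that $\sum_u\mu_u/m_u\le L\sum_u\min\{1,\mu_u\}\le LN$. Applying (A1) to $f(u)=1/m_u$ gives

$$\sum_uk_u/m_u\le E. \tag{A3}$$

Call $u$ *common* if $\mu_u\ge1$, and *rare* otherwise. There are at most $N$ common words, and the rare words have total probability at most $N/t$. Applying (A1) to the indicator of the rare words gives

$$\sum_{\rm rare}k_u\le E,\qquad\sum_{\rm common}m_u=t+O(LN). \tag{A4}$$

Let $\varphi(y)=(1+y)\log(1+y)-y$. We claim that

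$$\sum_{i=t+1}^{t+\ell}\log n_i(w_i^j)=\sum_{i=t+1}^{t+\ell}\log\big(tP(w_i^j)\big)+t\varphi(\xi)+O(E). \tag{A5}$$

Rare words contribute $O(E)$ to both sums, by (A4) and Lemma 2. On the left, a common word contributes

$$\sum_{i=0}^{k_u-1}\log(m_u+i)=k_u\log m_u+m_u\varphi(k_u/m_u)+O(k_u/m_u).$$

Since $0\le\varphi''\le1$ on $[0,\infty)$,

$$m_u\varphi(k_u/m_u)=m_u\varphi(\xi)+\varphi'(\xi)(k_u-\xi m_u)+O\big((k_u-\xi m_u)^2/m_u\big).$$

By (A4) and $\varphi(\xi)\le\xi$, the first two terms sum over common words to $t\varphi(\xi)+O(E)$. By (A2), $(k_u-\xi m_u)^2\le L(k_u+\xi\mu_u+\xi^2m_u)$. Together with (A3), this shows that the remainders sum to $O(E)$.

It remains to replace $\log m_u$ by $\log\mu_u$. Let $f(u)=\log(m_u/\mu_u)$ on common words, and $f(u)=0$ on rare words. For $y>0$, both $y-1-\log y$ and $\log^2y$ lie between $0$ and $(y-1)^2/y$. So (A2) and (A4) give

$$t\,\mathbb Ef=\sum_{\rm common}(m_u-\mu_u)+O(LN)=O(LN),\qquad t\,\mathbb Ef^2\le LN.$$

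Since $|f|\le C\log T$, (A1) gives $\sum_uk_uf(u)=O(E)$. This proves (A5).

*Scores.* The current context satisfies $n_i(w_i^R\cdot)+1=n_i(w_i^R)$. By (4), uniformly in $\theta$,

$$S_{i+1}^\theta(R)-S_i^\theta(R)=\log n_{i+1}(w_{i+1}^{R+1})-\log n_i(w_i^R)+O\big(1/n_{i+1}(w_{i+1}^{R+1})\big).$$

Sum over the window, bound the errors by (A3), and apply (A5) with $j=R+1$ and $j=R$. The terms $t\varphi(\xi)$ cancel, and shifting an endpoint costs $O(\log T)$. Thus

$$S_{t+\ell}^\theta(R)-S_t^\theta(R)=\sum_{i=t}^{t+\ell-1}\log P_i^R(s_{i+1})+O(E).$$

The function $\log(P_i^R(s_{i+1})/P_i^r(s_{i+1}))$ has mean $\Delta$. It is $O(\log T)$ by Lemma 2, and its second moment is at most $L\Delta$ by (5). Now (A1) and the arithmetic–geometric mean inequality give (8). Summing over dyadic blocks gives (9).

*Predictions.* Let $w=w_i^R$. By (7), the vectors $(\sqrt{n_i(ws)+a})_s$ and $(\sqrt{iP(ws)})_s$ are at distance at most $L$. Normalizing them to unit length gives $d^2(q_i^{R,a},P_i^R)\le L/n_i(w)$. With (A3), this proves (10).

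Finally, (5) shows that $d^2(P_i^R,P_i^r)$, which lies in $[0,1]$, has mean between $\Delta/L$ and $\Delta$. Apply (A1) to this function, and use (10) at both orders with the triangle inequality. This proves (11). Taking $\Lambda$ to be a sufficiently large power of $\log T$ completes the proof. □

### A.3. Proof of Lemma 7

By (3),

$$F=\sum_sn_s\log\frac{n_s}n+\Big(a+\frac1{2\beta}\Big)\sum_s\log\frac{x_s}x-\frac1{2\beta}\log x+O(1). \tag{A6}$$

Hence $S_t(R)/t\to-h_R$ for each fixed $R$, which excludes orders below $k$ for large $t$. Also, $S_t(k)\ge G_t-C\log t$, where $G_t=\log P(s_{k+1}\cdots s_t\mid s_1\cdots s_k)$.

For $t\ge R\ge k$, let $U_t(R)$ be the order-$R$ Dirichlet($\alpha$) mixture probability of $s_{R+1}\cdots s_t$, divided by its true probability given $s_1\cdots s_R$. This is a nonnegative supermartingale starting at 1. The maximal inequality and Borel–Cantelli give $\sup_t\log U_t(R)\le R+V$ for all $R\ge k$, with $V$ almost surely finite. Since $\beta\le1$, Jensen's inequality bounds the sum in (2) by the log mixture probability. Therefore

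$$S_t(R)\le G_t-\kappa2^R+CR+V.$$

Comparing with order $k$ gives $2^{R_t}\le C\log t$ for large $t$.

Now restrict to $k\le R\le\log_2(C\log t)$. Every allowed context $w$ has probability at least $(\log t)^{-C}$. The bound (A1), which holds for every finite-state stimulus, gives $\log n_t(w\cdot)=(1+o(1))\log t$ uniformly.

The symbols following successive occurrences of $w$ are independent with law $P(\cdot\mid w)$. By Hoeffding's maximal inequality, their centered partial sums up to $2^j$ terms exceed $2^{j/2}j^{1/4}$ in absolute value with probability at most $2e^{-2\sqrt j}$. This is summable over $j$ and over words with $|w|\le2\log_2j$. Since $P(\cdot\mid w)$ takes only finitely many values, the maximized log likelihood of each context exceeds its true log likelihood by $O(\sqrt{\log t})$. Substituting into (A6) gives, uniformly,

$$S_t(R)=G_t-\kappa2^R-\sum_{w\text{ allowed},\ |w|=R}(\zeta_w+o(1))\log t.$$

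Here $\zeta_w=1/(2\beta)$ if $w$ has two allowed continuations, and $\zeta_w=a+1/\beta$ otherwise. In particular, $\zeta_w$ depends only on the last $k$ symbols of $w$.

Because the stimulus is not periodic, $A_R>A_k$ for $R>k$. The sum of the $\zeta_w$ at order $R$ thus exceeds the sum at order $k$ by at least $c(A_R-A_k)\ge cA_R/(A_k+1)$. Hence $S_t(R)<S_t(k)$ for all remaining $R>k$ and all large $t$. □
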